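\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{{\bf Remark}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\kl}{\mathbb{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{\bf The information threshold for predicting subgraph counts and the clustering coefficient from an ego-centric sample of a sparse network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when the number of copies of a connected graph $H$ in a large network can be predicted, by any method, from an ego-centric Bernoulli node sample. The network has $N$ nodes and independent edges with arbitrary probabilities at most $q$, and $n$ nodes are sampled on average. We give an explicit effective sample size $\Psi$ and prove that the minimax error for the density of $H$ lies between two fixed negative powers of $1+\Psi$. Consistent estimation is therefore possible if and only if $\Psi\to\infty$. For all non-bipartite $H$ the condition is the same: $n^2q\to\infty$ and $nNq^2\to\infty$. For a bipartite $H$ with a cycle, it depends on $H$ only through the smaller of the maximum degrees of its two sides. Trees are classified as well. The estimator assumes no block structure, low rank or smoothness, while the impossibility results already hold for Stochastic Block Models with a fixed number of classes. The threshold can lie far below the sample size at which $H$ first appears in the sample. In particular, there is a range of sparsity levels in which the clustering coefficient is predicted consistently from a sample that contains no triangle.
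\end{abstract}

\section{Introduction}

An ego-centric survey selects nodes of a population network at random and records all of their links. The standard way to estimate a subgraph count from sampled data is to count the copies that were seen and divide by their inclusion probability \citep{frank}. For induced sampling from a fixed network, \citet{bdm} gave criteria for the consistency and asymptotic normality of this estimator, and \citet{dm} developed a limit theory for codegree distributions. \citet{mc}, referred to below as MC, studied the same estimator in a sparse Stochastic Block Model (SBM) with a vanishing sampling fraction, including the ego-centric design. They obtained Gaussian limits on a region of sparsity levels governed by the edge densities and the minimum vertex cover of the target subgraph, and Poisson based limits on parts of its boundary. These results describe one statistic. They leave open the question that the designer of a survey has to answer: {\it how many nodes must be sampled before any method can predict the count?}

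Earlier work answers related questions. \citet{kw} found minimax rates for cliques and for motifs on at most four vertices, when the population is an adversarial graph of given maximum degree. No generative model is available to the statistician in that setting. In model based settings, \citet{chanli} recover a well conditioned low rank edge probability matrix from an ego-centric sample, provided that sampled nodes have at least logarithmically many sampled neighbors. \citet{sunzhang} study the imputation of missing links, and \citet{qi} treats a dense logistic model. \citet{fp} found the detection threshold of an unbalanced bipartite block model, and \citet{clv} showed that one side of a low rank matrix can be learned from two entries per row. To our knowledge, no necessary and sufficient condition was known for predicting the count of a general subgraph from an ego-centric sample. This article gives one for every connected subgraph and at all levels of sparsity.

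Let $H$ be a fixed, simple, connected graph with $R\geq2$ vertices and $T$ edges. The population has $N$ nodes, and all edge probabilities are at most $q$. Each node is sampled with probability $p$, and $n=Np$. For a graph $F$ and a set of vertices $D$, put
\begin{equation}\label{mu}
\mu(F,D)=N^{|V(F)|}\,p^{|V(F)\cap D|}\,q^{|E(F)|},\qquad
\Phi_D=\min_{F\subseteq H}\mu(F,D),\qquad
\Phi=\max_{D}\Phi_D .
\end{equation}
The minimum is over connected subgraphs of $H$, single vertices included, and the maximum is over vertex covers of $H$. The quantity $\Phi$ governs counting. If $\Phi\to\infty$, a suitable count of observed copies is consistent (Lemma \ref{lem-count}). If $\Phi\to0$, Markov's inequality shows that with probability tending to one no copy of $H$ is observed.

For bipartite $H$ with sides $A$ and $B$, define the {\it one-sided degree}
\[
d(H)=\min\Big\{\max_{u\in A}\deg u,\ \max_{v\in B}\deg v\Big\}.
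\]
The {\it effective sample size} for $H$ is
\begin{equation}\label{Psi}
\Psi=\max\big\{\Phi,\ \min\{n,\ nNq^2,\ \Lambda\}\big\},\quad\text{where}\quad
\Lambda=\begin{cases}
n^2q&\text{if $H$ is not bipartite,}\\
\max\{n^2q,\ N(nq)^{d(H)}\}&\text{if $H$ is bipartite.}
\end{cases}
\end{equation}

\subsection{Overview of the threshold for subgraph counts}

Theorem \ref{thm-main} shows that the density of $H$ can be estimated consistently if and only if $\Psi\to\infty$. When $H$ contains a cycle, the term $\Phi$ can be dropped from this criterion. Edge densities and vertex covers, which decide whether counting works, then play no role. In terms of the degree scale $\Delta=Nq$, the necessary and sufficient sample size is
\begin{equation}\label{size}
\begin{aligned}
n&\gg \frac{N}{\Delta^2}+\sqrt{\frac N\Delta}&&\text{if $H$ is not bipartite,}\\
n&\gg 1+\frac{N}{\Delta^2}+\min\Big\{\sqrt{\frac N\Delta},\ \frac{N^{1-1/d(H)}}{\Delta}\Big\}&&\text{if $H$ is bipartite and has a cycle.}
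\end{aligned}
\end{equation}
Thus a sample that suffices for the triangle suffices for every subgraph. Table \ref{tab} compares \eqref{size} with the sample size needed for counting.

\begin{table}[ht]
\centering
\caption{Thresholds for the expected sample size $n$ when $q=N^{-3/5}$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Target subgraph & $4$-cycle & $\kl_3$ & $\kl_4$ & $\kl_{3,3}$\\
\midrule
Counting observed copies ($\Phi\to\infty$) & $N^{1/5}$ & $N^{2/5}$ & $N^{13/15}$ & $N^{4/5}$\\
Best possible method ($\Psi\to\infty$) & $N^{1/5}$ & $N^{3/10}$ & $N^{3/10}$ & $N^{4/15}$\\
\bottomrule
\end{tabular}
\end{table}

The estimator has two steps. First, common neighbors are used to learn which sampled nodes behave alike. This works when $nNq^2\to\infty$, even if almost all sampled nodes have no sampled neighbor. Second, the structure so learned is used to pool rare observations. These are either the edges between sampled nodes, of which there are about $n^2q$, or the stars with $d(H)$ sampled leaves, of which there are about $N(nq)^{d(H)}$.

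\subsection{Overview of the impossibility results and of results for the clustering coefficient}

When $\Psi$ is bounded, we construct two SBMs with different densities of $H$ whose samples are close in total variation. The main construction (Theorem \ref{thm-lower}) is based on the parity gadgets of \citet{cfi}, in the form studied by \citet{rob}. A coupling shows that the two models can be told apart only if a randomly thinned set of observed pairs contains a graph with an {\it oddomorphism} to $H$. Two combinatorial lemmas show that such a graph is unlikely to be present.

In the parametrization of MC, $p\propto N^{-\alpha}$ and $q\propto N^{-\beta}$. For $\beta<1$, the clustering coefficient can be predicted with vanishing relative error if and only if $\alpha+2\beta<2$ and $2\alpha+\beta<2$ (Theorem \ref{thm-cc}). Figure \ref{fig} compares this region with the one on which counting works.

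\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.8,font=\footnotesize]
\filldraw[fill=gray!15] (0,0)--(1,0)--(0.75,0.5)--(0,1)--cycle;
\filldraw[fill=gray!70] (0,1)--(0.75,0.5)--(0.6667,0.6667)--cycle;
\draw[->] (0,0)--(1.12,0) node[right]{$\alpha$};
\draw[->] (0,0)--(0,1.1) node[above]{$\beta$};
\node[below] at (1,0) {$1$};\node[left] at (0,1) {$1$};
\node[above right] at (0.6667,0.6667) {$(\frac23,\frac23)$};
\node[right] at (0.76,0.5) {$(\frac34,\frac12)$};
\node at (0.5,-0.14) {(a) $H=\kl_3$, $\beta<1$};
\begin{scope}[xshift=1.6cm]
\filldraw[fill=gray!15] (0,0)--(1,0)--(1,0.3333)--(0,0.6667)--cycle;
\filldraw[fill=gray!70] (0,0.6667)--(1,0.3333)--(0.6667,0.6667)--cycle;
\draw[->] (0,0)--(1.12,0) node[right]{$\alpha$};
\draw[->] (0,0)--(0,1.1) node[above]{$\beta$};
\node[below] at (1,0) {$1$};\node[left] at (0,0.6667) {$\frac23$};
\node[above right] at (0.6667,0.6667) {$(\frac23,\frac23)$};
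\node[right] at (1,0.3333) {$(1,\frac13)$};
\node at (0.5,-0.14) {(b) $H=\kl_{3,3}$, $\beta<2/3$};
\end{scope}
\end{tikzpicture}
\caption{Counting works on the light regions. On the dark regions no copy of $H$ is observed, yet the population count can be predicted. Elsewhere in the stated range of $\beta$, no predictor is consistent for all SBMs.}\label{fig}
\end{figure}

Section \ref{sec-model} describes the model and the design. Section \ref{sec-main} states the results and gives both constructions. The Appendix contains the proofs, the results quoted from other sources, and the supplementary lemmas.

\section{The population model and the ego-centric sampling scheme}\label{sec-model}

The population network has node set $[N]=\{1,\dots,N\}$, with $N\geq R$, and symmetric adjacency matrix $(Y_{ij})$ with $Y_{ii}=0$.
\begin{enumerate}
\item[(A.1)] The variables $Y_{ij}$, $i<j$, are independent and $Y_{ij}\sim\text{Bernoulli}(q\,w_{ij})$. Here $q\in(0,1]$, and $w$ belongs to the set $\mathcal W_N$ of symmetric $N\times N$ matrices with zero diagonal and entries in $[0,1]$.
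\item[(A.2)] Each node enters the sample $\Sc$ with probability $p\in(0,p_0]$, independently of the other nodes and of the network, where $p_0<1$ is fixed. The data are $\Sc$ and $\{Y_{ij}:i\in\Sc,\ j\in[N]\}$.
\end{enumerate}
No structure is imposed on $w$. After conditioning on any latent variables, (A.1) covers block models, degree corrected block models, random dot product graphs and bounded graphons. Estimators may use additional randomization.

Take $V(H)=[R]$ and let $[N]_R$ be the set of $R$-tuples of distinct nodes. The population count and the density of $H$ are
\[
S_N(H)=\sum_{s\in[N]_R}\ \prod_{\{u,v\}\in E(H)}Y_{s_us_v},\qquad
\theta_H(w)=\frac1{N^R}\sum_{s\in[N]^R}\ \prod_{\{u,v\}\in E(H)}w_{s_us_v}.
\]
We define $\theta_H$ in the same way for a symmetric matrix of any size. Some of our results are stated in the framework of MC, which is the following.
\begin{enumerate}
\item[(A.3)] Nodes $1,2,\dots$ have non-random labels in a fixed finite set of classes, and the class proportions converge to positive limits $\lambda_r$. The edge probability between classes $r$ and $r'$, multiplied by $N^\beta$, converges to $c_{rr'}<\infty$, where $\beta\ge0$ and $\max_r c_{rr}>0$. Also $p=c_0N^{-\alpha}$ with $\alpha\in[0,1]$ and $c_0>0$, where $c_0<1$ if $\alpha=0$.
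\end{enumerate}
For such a model and any graph $G$, write
\begin{equation}\label{tG}
t(G)=\sum_{(r_v)_{v\in V(G)}}\ \prod_{v\in V(G)}\lambda_{r_v}\prod_{\{u,v\}\in E(G)}c_{r_ur_v}>0 .
\end{equation}
Let $m(H)=\max_{F\subseteq H}|E(F)|/|V(F)|$. If $\beta<1/m(H)$, Lemma \ref{lem-count} with $D=\emptyset$ gives
\begin{equation}\label{lln}
S_N(H)/N^{R-T\beta}\to t(H)\quad\text{in probability.}
\end{equation}
When predicting $S_N(H)$ we restrict attention to this range. For $\beta>1/m(H)$ the population itself contains no copy of $H$, with probability tending to one.

\section{Theoretical results}\label{sec-main}

For given $N$, $p$ and $q$, the minimax risk is
\[
\Rc(H)=\inf_{\widehat\theta}\ \sup_{w\in\mathcal W_N}\E\big|\widehat\theta-\theta_H(w)\big|,
\]
where the expectation is over both the model and the design. Put $a=1/16$ if $H$ is not bipartite, and $a=2^{-T-3}$ if it is.

\begin{theorem}[The effective sample size determines the risk]\label{thm-main}
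Suppose (A.1) and (A.2) hold. There are constants $c,C\in(0,\infty)$, depending only on $H$ and $p_0$, such that for all $N$, $p$ and $q$,
\[
c\,(1+\Psi)^{-8T}\ \leq\ \Rc(H)\ \leq\ C\,(1+\Psi)^{-a}.
\]
The upper bound is attained by the estimator of Section \ref{sec-est}.
\end{theorem}

\begin{cor}[Criterion for consistency]\label{cor-crit}
Let $p$ and $q$ depend on $N$ in an arbitrary way, subject to (A.1) and (A.2). Then $\Rc(H)\to0$ if and only if $\Psi\to\infty$. If $H$ contains a cycle, this holds if and only if $\min\{n,nNq^2,\Lambda\}\to\infty$, which is condition \eqref{size}.
\end{cor}

For the framework (A.3), define
\begin{align*}
\Ec_1(H)&=\big\{(\alpha,\beta):\ \alpha<1,\ \alpha+2\beta<2,\ \text{and either }2\alpha+\beta<2\\
&\hspace{3.2cm}\text{or $H$ is bipartite and }\alpha+\beta<1+1/d(H)\big\},\\
\Ec_2(H)&=\big\{(\alpha,\beta):\ \text{for some vertex cover $D$ and all connected $F\subseteq H$,}\\
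&\hspace{3.2cm}\alpha|V(F)\cap D|+\beta|E(F)|<|V(F)|\big\}.
\end{align*}
The union $\Ec(H)=\Ec_1(H)\cup\Ec_2(H)$ is the set on which $\Psi\to\infty$ when $q=N^{-\beta}$. By Corollary \ref{cor-crit}, $\Ec(H)=\Ec_1(H)$ unless $H$ is a tree. The next result needs no knowledge of $q$ in its positive part, and asks for no uniformity in its negative part.

\begin{theorem}[Prediction of subgraph counts in the sparse SBM]\label{thm-sbm}
There is a predictor $\widehat S_N(H)$, computed from the data, $N$ and $p$ alone, for which the following dichotomy holds whenever $\beta<1/m(H)$.
\begin{enumerate}
\item[(a)] If $(\alpha,\beta)\in\Ec(H)$, there is $b>0$ such that $\widehat S_N(H)/S_N(H)=1+O_P(N^{-b})$ for every SBM satisfying (A.3).
\item[(b)] If $(\alpha,\beta)\notin\Ec(H)$, then for every sequence of predictors $\widetilde S_N$ and every $\eta_0<1/2$, there are an SBM satisfying (A.3) and a $\delta>0$ with
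\[
\limsup_{N\to\infty}\pr\big(|\widetilde S_N-S_N(H)|>\delta S_N(H)\big)>\eta_0 .
\]
\end{enumerate}
\end{theorem}

\begin{rem}[Prediction intervals]
On $\Ec(H)$, the interval with endpoints $\widehat S_N(H)(1\pm1/\log N)$ has coverage tending to one. It does not use $\beta$, the number of classes or any community detection step. Outside $\Ec(H)$, no interval of vanishing relative length attains a fixed asymptotic level above $1/2$ in all SBMs. This follows by applying part (b) to its midpoint.
\end{rem}

\begin{rem}[Specific graphs]
For a star, $\Ec(\kl_{1,R-1})=\{\alpha<1,\ \alpha+(R-1)\beta<R\}$. This is the Gaussian region of MC, so their region cannot be enlarged by changing the statistic. For every clique with $R\ge3$ and every odd cycle, $\Ec(H)=\{\alpha+2\beta<2,\ 2\alpha+\beta<2\}$. For cliques this is strictly larger than the Gaussian region of MC, which shrinks as $R$ grows. For even cycles, $\Ec(H)=\{\alpha<1,\ \alpha+2\beta<2\}$. For $\kl_{s,s'}$ with $2\leq s\leq s'$ we have $d(H)=s$, so the region does not depend on $s'$. None of our results needs the condition relating vertex covers to dense subgraphs that MC impose in their Assumption (A.5).
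\end{rem}

\subsection{Construction of the estimator}\label{sec-est}

Put $\psi=\min\{n,nNq^2,\Lambda\}$. If $\Phi\geq\psi$, choose a vertex cover $D$ with $\Phi_D=\Phi$ and use the count
\begin{equation}\label{XD}
X_D=\frac{1}{N^Rp^{|D|}q^T}\sum_{s\in[N]_R}\ \prod_{v\in D}\mathbf 1(s_v\in\Sc)\prod_{\{u,v\}\in E(H)}Y_{s_us_v}.
\end{equation}
It can be computed from the data because $D$ is a vertex cover.

Now suppose $\Phi<\psi$. Write $m=|\Sc|$, and assign each unsampled node to one of two sets $U_1,U_2$ by a fair coin. If $\Sc$, $U_1$ or $U_2$ is empty, output $0$. We give every finite set the uniform probability measure and write $\avg$ for averages. A matrix $X$ acts by $(Xf)(i)=\avg_jX(i,j)f(j)$, and products, eigenvalues and $\|\cdot\|_\op$ refer to this action. We also write $\langle X,X'\rangle=\avg_{i,j}X(i,j)X'(i,j)$ and $\|X\|_2=\langle X,X\rangle^{1/2}$.

\medskip\noindent{\bf Step 1.} Form the codegree matrix
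\[
\widehat Q(i,j)=\mathbf 1(i\neq j)\,q^{-2}\avg_{y\in U_1}Y_{iy}Y_{jy},\qquad i,j\in\Sc .
\]
Let $\mathcal Q$ be the convex set of positive semidefinite $\Sc\times\Sc$ matrices with diagonal entries at most $1$. Let $\widetilde Q$ be the point of $\mathcal Q$ nearest to $\widehat Q$ in $\|\cdot\|_2$. For $\gamma>0$, let $\Pi_\gamma$ be the orthogonal projection onto the span of the eigenvectors of $\widetilde Q$ with eigenvalue at least $\gamma^2$.

\medskip\noindent{\bf Step 2(a), used when $\Lambda=n^2q$.} Take $\gamma=\psi^{-1/6}$ and $Z=q^{-1}\Pi_\gamma Y_{\Sc\Sc}\Pi_\gamma$, where subscripts denote submatrices. Let $\widehat w$ minimize $\|\widehat w-Z\|_\op$ over symmetric matrices with entries in $[0,1]$. Output $\theta_H(\widehat w)$.

\medskip\noindent{\bf Step 2(b), used when $\Lambda>n^2q$.} Here $H$ is bipartite. Name its sides so that all degrees in $B$ are at most $d(H)$. Number the edges $e=1,\dots,T$ and put
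\[
\gamma=\psi^{-a},\qquad\gamma_e=\gamma^{2^{e-1}},\qquad L_v=\prod_{e\ni v}\gamma_e^{-2}\quad(v\in B).
\]
Suppose $v\in B$ has edges $e_j=\{u_j,v\}$, $j=1,\dots,k$. For $x\in\Sc^A$, let $\widehat Z_v(x)$ be the truncation to $[-L_v,L_v]$ of
\begin{equation}\label{Zhat}
\avg_{y\in U_2}\ \frac1{(mq)^k}\sum_{\substack{i_1,\dots,i_k\in\Sc\\ \text{distinct}}}\ \prod_{j=1}^k\Pi_{\gamma_{e_j}}(x_{u_j},i_j)\,Y_{i_jy}.
\end{equation}
Output $\avg_{x\in\Sc^A}\prod_{v\in B}\widehat Z_v(x)$.

\medskip
In every case the output is finally truncated to $[0,1]$, and we call the result $\widehat\theta$. The computation consists of at most two semidefinite programs, one eigendecomposition and sums with $N^{O(R)}$ terms. The deletion of the diagonal in Step 1 is as in \citet{fp}. We analyze the projection with Grothendieck's inequality, following \citet{gv}. In Step 2(b), projecting a matrix can enlarge its entries. Each edge is therefore given a finer scale than the previous ones, to offset the growth they cause.

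\subsection{Block models that an ego-centric sample cannot distinguish}\label{sec-low}

The simplest obstruction has two classes of equal size, with random labels and edge probabilities $c_1q$ within and $c_2q$ between classes. Exchanging $c_1$ and $c_2$ changes the triangle density. On pairs with exactly one sampled node, the exchange is undone by flipping the labels of all unsampled nodes. Hence it cannot be detected without edges inside the sample. The following construction treats all $H$ at once.

For $v\in V(H)$, let $\Sigma_v$ be the set of sign vectors $\sigma=(\sigma_e)_{e\ni v}$, indexed by the edges at $v$, whose product is $1$. The classes are the pairs $(v,\sigma)$ with $\sigma\in\Sigma_v$, and their proportions are $\lambda_{(v,\sigma)}=1/(R|\Sigma_v|)$. Let $s^+_e=1$ for all $e\in E(H)$. Let $s^-_e=-1$ for one fixed edge and $s^-_e=1$ for the others. For $\eps\in(0,1)$ put
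\[
c^\pm_{(u,\sigma),(v,\tau)}=\begin{cases}
\frac12(1+\eps\,s^\pm_e\sigma_e\tau_e)&\text{if }e=\{u,v\}\in E(H),\\
\frac12&\text{otherwise.}
\end{cases}
\]
Let $t^\pm$ be the densities \eqref{tG} of these two models. Let $P^\pm$ be the law of the data when the labels are drawn independently from $\lambda$ and $w_{ij}$, for $i\ne j$, is the entry of $c^\pm$ at the labels of $i$ and $j$.

\begin{theorem}[Indistinguishable block models]\label{thm-lower}
\leavevmode
\begin{enumerate}
\item[(a)] We have $t^+(H)-t^-(H)\geq2^{1-T}R^{-R}\eps^T$. If $G$ has fewer than $T$ edges, then $t^+(G)=t^-(G)$.
\item[(b)] Let $M\geq1$, and suppose that either (i) $\Lambda\leq M$, or (ii) $nNq^2\leq M$ and $\Phi\leq M<n$. Then $d_{TV}(P^+,P^-)\leq64\,\eps M^2$.
\end{enumerate}
\end{theorem}

The gadget, and the parity calculation behind part (a), come from \citet{cfi} and \citet{rob}. The new statement is part (b). Its proof reveals a random set of informative pairs, in the spirit of information percolation \citep{ab,pw}.

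\subsection{The threshold for the clustering coefficient}

The population clustering coefficient is $\Gamma_N=S_N(\kl_3)/S_N(\kl_{1,2})$.

\begin{theorem}[Prediction of the clustering coefficient]\label{thm-cc}
Let $\beta<1$. There is a predictor with $\widehat\Gamma_N/\Gamma_N\to1$ in probability for every SBM satisfying (A.3) if and only if
\[
\alpha+2\beta<2\qquad\text{and}\qquad2\alpha+\beta<2 .
\]
If in addition $2\alpha+3\beta>3$, then with probability tending to one the sample contains no triangle.
\end{theorem}

MC left open the behavior of their triangle statistic on a region where $2\alpha+\beta\geq2$, and conjectured that it has no Gaussian limit there. Theorems \ref{thm-sbm} and \ref{thm-cc} show that on this region no statistic at all is consistent across SBMs. This holds even where the expected number of observed triangles tends to infinity.

\section*{Conclusion}

We have found the exact condition under which an ego-centric sample determines the density of a given subgraph. For targets with a cycle, it depends on the target only through bipartiteness and the one-sided degree. The two exponents in Theorem \ref{thm-main} do not match, so the exact minimax rate above the threshold remains open. We also give no limit law for the new estimator and have not studied its finite sample performance. Finally, the impossibility results concern the class of all SBMs, and smaller classes of models may have lower thresholds.

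\appendix
\section*{Appendix}

\section{Notation and definitions}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $H$ and $p_0$, except in the proof of Theorem \ref{thm-sbm}, where they may also depend on the parameters in (A.3). In addition to the norms of Section \ref{sec-est}, we use
\[
\|X\|_\square=\max_{f,g}\Big|\avg_{i,j}X(i,j)f_ig_j\Big|,
\]
where $f$ and $g$ range over vectors of signs. Recall that $\|X\|_\op\leq\|X\|_2$. For $V\subseteq[N]$, let
\[
Q^V(i,j)=\avg_{y\in V}w_{iy}w_{jy},\qquad i,j\in\Sc .
\]
Then $Q^V=w_{\Sc V}w_{\Sc V}^*$ and $Q^V\in\mathcal Q$.

The sizes of $(\Sc,U_1,U_2)$ are called {\it typical} if $n/2\leq m\leq2n$ and $|U_1|,|U_2|\geq(1-p_0)N/4$. By Chebyshev's inequality, they are typical with probability at least $1-C/n$. Given the sizes, $(\Sc,U_1,U_2)$ is a uniformly random partition of $[N]$.

The following definitions are due to \citet{rob}. Let $\varphi:F\to H$ be a graph homomorphism, and call $\varphi^{-1}(v)$ the {\it fiber} of $v$. A vertex $x$ of $F$ is {\it odd} if, for every neighbor $v$ of $\varphi(x)$, it has an odd number of neighbors in the fiber of $v$. It is {\it even} if all these numbers are even. The map $\varphi$ is an {\it oddomorphism} if every vertex is odd or even and every fiber contains an odd number of odd vertices. Whenever every vertex is odd or even, summing over the fiber of $u$ gives, for each $\{u,v\}\in E(H)$,
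\begin{equation}\label{parity}
\#\{\text{edges of $F$ mapped to }\{u,v\}\}\equiv\#\{\text{odd vertices in the fiber of }u\}\pmod 2 .
\end{equation}

\section{Proofs of main results}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-main}]
The error is at most $1$, so we may assume $\Psi\geq1$. Truncation to $[0,1]$ does not increase the error. If $\Phi\geq\psi$, Lemma \ref{lem-count} gives the bound $C\Psi^{-1/2}$. So let $\Psi=\psi$. Atypical sizes contribute at most $C/n\le C/\psi$ to the risk, and from now on we condition on typical sizes.

\smallskip\noindent{\it Step 1.} Put $\delta=\max_{V\in\{\Sc,U_2\}}\|\widetilde Q-Q^V\|_2$. We have $(Nq)^2\geq nNq^2\geq\psi$, so Lemmas \ref{lem-samp} and \ref{lem-codeg} give $\E\delta^2\leq C\psi^{-1/4}$. By Jensen's inequality,
\begin{equation}\label{delta}
\E\sqrt\delta\leq C\psi^{-1/16}.
\end{equation}
For $V\in\{\Sc,U_2\}$ we have $\|(I-\Pi_\gamma)w_{\Sc V}\|_\op^2=\|(I-\Pi_\gamma)Q^V(I-\Pi_\gamma)\|_\op\leq\gamma^2+\delta$. Hence
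\begin{equation}\label{bias}
\|(I-\Pi_\gamma)w_{\Sc V}\|_\op\leq\gamma+\sqrt\delta .
\end{equation}
Write $\Pi_\gamma(i,j)=\sum_{k\leq r}\xi_k(i)\xi_k(j)$, where $\xi_1,\dots,\xi_r$ are orthonormal eigenvectors of $\widetilde Q$. The matrix $\widetilde Q-\gamma^2\Pi_\gamma$ is positive semidefinite and $\widetilde Q(i,i)\leq1$. Therefore
\begin{equation}\label{sup}
\avg_j\Pi_\gamma(i,j)^2=\Pi_\gamma(i,i)\leq\gamma^{-2},\qquad|\Pi_\gamma(i,j)|\leq\gamma^{-2},\qquad r=\avg_i\Pi_\gamma(i,i)\leq\gamma^{-2}.
\end{equation}
Let $\E_1$ denote expectation given the partition and $Y_{\Sc U_1}$. This conditioning fixes every $\Pi_\gamma$. It leaves the edges within $\Sc$, and those between $\Sc$ and $U_2$, independent with their original laws.

\smallskip\noindent{\it Step 2(a).} Here $n^2q\geq\psi$. Let $X=q^{-1}Y_{\Sc\Sc}-w_{\Sc\Sc}$. Its entries above the diagonal are independent and centered, with variance at most $1/q$. For all $k,l\le r$,
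\[
\E_1\Big(\avg_{i,j}\xi_k(i)X(i,j)\xi_l(j)\Big)^2\leq\frac1{m^4q}\sum_{i<j}\big(\xi_k(i)\xi_l(j)+\xi_k(j)\xi_l(i)\big)^2\leq\frac2{m^2q}.
\]
Summing over $k,l$ and using \eqref{sup} gives $\E\|\Pi_\gamma X\Pi_\gamma\|_2\leq C\gamma^{-2}\psi^{-1/2}=C\psi^{-1/6}$. Next,
\[
w_{\Sc\Sc}-\Pi_\gamma w_{\Sc\Sc}\Pi_\gamma=(I-\Pi_\gamma)w_{\Sc\Sc}+\Pi_\gamma w_{\Sc\Sc}(I-\Pi_\gamma).
\]
By \eqref{bias} and the symmetry of $w$, this has operator norm at most $2(\gamma+\sqrt\delta)$. Since $w_{\Sc\Sc}$ is feasible in the definition of $\widehat w$,
\[
\E\|\widehat w-w_{\Sc\Sc}\|_\op\leq2\,\E\|Z-w_{\Sc\Sc}\|_\op\leq C\psi^{-1/16}.
\]
Lemma \ref{lem-replace} gives $|\theta_H(\widehat w)-\theta_H(w_{\Sc\Sc})|\leq T\|\widehat w-w_{\Sc\Sc}\|_\op$. Lemma \ref{lem-samp} gives $\E|\theta_H(w_{\Sc\Sc})-\theta_H(w)|\leq Cn^{-1/2}$. The risk is thus at most $C\psi^{-1/16}\le C\psi^{-a}$.

\smallskip\noindent{\it Step 2(b).} Here $N(nq)^{d(H)}\geq\psi$. The choice $a=2^{-T-3}$ gives
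\begin{equation}\label{scales}
\gamma_e\geq\gamma_T=\psi^{-1/16},\qquad\prod_{f<e}\gamma_f^{-1}=\frac{\gamma}{\gamma_e},\qquad\prod_{v\in B}L_v=\gamma^{-2(2^T-1)}\leq\psi^{1/4}.
\end{equation}
Put $w^{(e)}=\Pi_{\gamma_e}w_{\Sc U_2}$. By \eqref{sup} and the Cauchy--Schwarz inequality, its entries are at most $\gamma_e^{-1}$ in absolute value. With $x\in\Sc^A$, $y\in U_2^B$, and products over the edges $e=\{u,v\}$ with $u\in A$ and $v\in B$, define
\[
\theta_1=\avg_{x,y}\prod_ew_{x_uy_v},\qquad\theta_2=\avg_{x,y}\prod_ew^{(e)}(x_u,y_v).
\]
By Lemma \ref{lem-samp}, $\E|\theta_1-\theta_H(w)|\leq Cn^{-1/2}$. By Lemma \ref{lem-replace}, \eqref{bias}, \eqref{scales} and \eqref{delta},
\[
\E|\theta_1-\theta_2|\leq\sum_{e=1}^T\big(\gamma_e+\E\sqrt\delta\big)\frac\gamma{\gamma_e}\leq C\gamma .
\]
The set $B$ is independent in $H$, so the average over $y$ factorizes:
\[
\theta_2=\avg_x\prod_{v\in B}Z_v(x),\qquad Z_v(x)=\avg_{y\in U_2}\prod_{j=1}^kw^{(e_j)}(x_{u_j},y),\qquad|Z_v(x)|\leq L_v .
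\]

Fix $v$ and $x$. The $\E_1$-mean of \eqref{Zhat} differs from $Z_v(x)$ only by the omission of tuples with a repeated index. By \eqref{sup}, the difference is at most $k^2L_v/m$. To bound the variance, let $J_y$ be the number of ordered $k$-tuples of distinct sampled neighbors of $y$. The terms of \eqref{Zhat} for different $y$ are conditionally independent, and each is at most $L_vJ_y/(mq)^k$ in absolute value. Grouping pairs of tuples by the size of their union gives $\E_1J_y^2\leq C\sum_{j=k}^{2k}(mq)^j$. Since $k\leq d(H)$, the conditional variance of \eqref{Zhat} is at most
\[
\frac{CL_v^2}{N\min\{1,(nq)^k\}}\leq\frac{CL_v^2}{\min\{N,\,N(nq)^{d(H)}\}}\leq\frac{CL_v^2}\psi .
\]
Truncation does not increase the distance to $Z_v(x)$, so $\E_1|\widehat Z_v(x)-Z_v(x)|\leq CL_v\psi^{-1/2}$. Changing one factor at a time and using \eqref{scales},
\[
\E\Big|\avg_x\prod_{v\in B}\widehat Z_v(x)-\theta_2\Big|\leq C\psi^{-1/2}\prod_{v\in B}L_v\leq C\psi^{-1/4}.
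\]
The three errors add up to at most $C\gamma=C\psi^{-a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(a) Give the vertices $x$ of $G$ independent labels $(\varphi(x),\sigma_x)$ with law $\lambda$. Then $\varphi$ is a uniformly random map from $V(G)$ to $V(H)$. For two distinct vertices $x,y$, put
\begin{equation}\label{z}
z^\pm_{xy}=s^\pm_e\,\sigma_{x,e}\,\sigma_{y,e}\quad\text{if }e=\{\varphi(x),\varphi(y)\}\in E(H),
\end{equation}
and $z^\pm_{xy}=0$ otherwise. Then $t^\pm(G)=\E\prod_{\{x,y\}\in E(G)}(1+\eps z^\pm_{xy})/2$. Expand the product, condition on $\varphi$ and apply Lemma \ref{lem-sign}. This gives
\[
t^+(G)-t^-(G)=2^{1-|E(G)|}\sum_F\eps^{|E(F)|}\,\pr(\varphi\text{ is an oddomorphism from $F$ to $H$}),
\]
where $F$ ranges over the spanning subgraphs of $G$. For $G=F=H$, the identity map is an oddomorphism and has probability $R^{-R}$. This proves the first claim. By \eqref{parity}, a graph with an oddomorphism to $H$ has at least $T$ edges. This proves the second.

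\smallskip
(b) We may assume $64\eps M^2\leq1$. Give the nodes independent labels $(\varphi(i),\sigma_i)$, and define $z^\pm_{ij}$ as in \eqref{z}. Independently of the labels, of $\Sc$ and of each other, declare each pair of nodes {\it open} with probability $\eps q$, {\it forced} with probability $(1-\eps)q/2$, and {\it absent} otherwise. A forced pair is an edge and an absent pair is not. An open pair is an edge if $z^\pm_{ij}=1$, is not an edge if $z^\pm_{ij}=-1$, and is decided by an independent fair coin if $z^\pm_{ij}=0$. Given the labels, the edges are independent with probabilities $q(1+\eps z^\pm_{ij})/2$. So this procedure generates the two models.

Let $F^*$ be the graph of open pairs $\{i,j\}$ that meet $\Sc$ and satisfy $\{\varphi(i),\varphi(j)\}\in E(H)$. Then $\varphi:F^*\to H$ is a homomorphism, and $\Sc$ is a vertex cover of $F^*$. Condition on $\Sc$, $\varphi$, the types of all pairs and the coins. These have the same law in both models and determine $F^*$. The data are now a function of the sign vector $(z^\pm_{ij})_{\{i,j\}\in E(F^*)}$, and it is the same function in both models.

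The law of a sign vector is determined by the expected products over all subsets of its coordinates. By Lemma \ref{lem-sign}, these agree in the two models unless the event
\[
\mathcal B=\{\text{$\varphi$ is an oddomorphism from some subgraph of $F^*$ to $H$}\}
\]
occurs. Therefore $d_{TV}(P^+,P^-)\leq\pr(\mathcal B)$.

\smallskip\noindent{\it Case (i).} The probability that two sampled nodes form an open pair is at most $\eps n^2q\leq\eps M$. If $H$ is bipartite, the probability that some node forms open pairs with $d(H)$ sampled nodes is at most $N(\eps nq)^{d(H)}\leq\eps M$. Outside these events, Lemma \ref{lem-bip} with $D=\Sc$ rules out $\mathcal B$. So $\pr(\mathcal B)\leq2\eps M$.

\smallskip\noindent{\it Case (ii).} For a fixed graph $F$ and $D\subseteq V(F)$, consider the injections $V(F)\to[N]$ that send $D$ into $\Sc$ and edges to open pairs. Their expected number is at most $\eps^{|E(F)|}\mu(F,D)$. A vertex cover $D$ of a cycle $F$ of length $\ell$ has at least $\ell/2$ vertices, so
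\begin{equation}\label{cycle}
\mu(F,D)\leq(nNq^2)^{\ell/2}.
\end{equation}
There are at most $2^\ell$ such covers. Hence $F^*$ contains a cycle with probability at most $\sum_{\ell\geq3}(2\eps\sqrt M)^\ell$.

Suppose that $F^*$ is a forest and $\mathcal B$ occurs. By Lemma \ref{lem-forest}, $F^*$ contains a tree $F$, with $k$ edges say, such that $\mu(F,\Sc)\leq M^k\Phi$. A single vertex has $\mu\geq n>\Phi$. Thus $k\geq1$, and $\mu(F,\Sc)\leq M^{2k}$. There are at most $4^k$ unlabeled trees with $k$ edges, and each has $2^{k+1}\leq4^k$ subsets of vertices. So such a tree is present with probability at most $\sum_{k\geq1}(16\eps M^2)^k$. As $16\eps M^2\leq1/4$, each of the two series is at most $32\eps M^2$. This completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-main}]
For any laws $P,P'$, numbers $t,t'$ and estimator $\widetilde\theta$, integrating $|\widetilde\theta-t|+|\widetilde\theta-t'|\geq|t-t'|$ against the minimum of the two laws gives
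\begin{equation}\label{lecam}
\E_P|\widetilde\theta-t|+\E_{P'}|\widetilde\theta-t'|\geq|t-t'|\,\big(1-d_{TV}(P,P')\big).
\end{equation}
We first show that
\begin{equation}\label{small}
\Rc(H)\geq c\min\{1,n^{-2}\}.
\end{equation}
Fix a set $U$ of $k=\min\{N,\lfloor2/p\rfloor\}\geq2$ nodes. Let $w$ equal $1/2$ off the diagonal, and obtain $w'$ by raising the off-diagonal entries within $U$ to $1$. Consider the injections that send one fixed edge of $H$ into $U$. They show that $\theta_H(w')-\theta_H(w)\geq ck^2/N^2\geq c\min\{1,n^{-2}\}$. The sample misses $U$ with probability $(1-p)^k\geq(1-p_0)^{2/p_0}$, and on that event the data have the same law under $w$ and $w'$. Now \eqref{lecam} gives \eqref{small}.

Put $M=1+\Psi$. If $n\leq M$, then \eqref{small} proves the claim. If $n>M$, then by \eqref{Psi} one of the two conditions of Theorem \ref{thm-lower}(b) holds. Take $\eps=1/(128M^2)$. Then $d_{TV}(P^+,P^-)\leq1/2$ and $t^+(H)-t^-(H)\geq cM^{-2T}$.

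With random labels, the mean of $\theta_H(w)$ is within $R^2/N$ of $t^\pm(H)$. Its variance is at most $R^2/N$, because terms with disjoint sets of indices are independent. The maximum risk is at least the average risk over the labels, so \eqref{lecam} gives
\[
\Rc(H)\geq c_1M^{-2T}-C_1N^{-1/2},
\]
with $c_1,C_1>0$ depending only on $H$. If the second term is at most half of the first, we are done. Otherwise $n\leq N\leq CM^{4T}$, and \eqref{small} gives $\Rc(H)\geq cM^{-8T}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-crit}]
The first claim is immediate from Theorem \ref{thm-main}. For the second, let $H$ contain a cycle of length $\ell$ and let $D$ be a vertex cover. A single vertex of $D$ shows that $\Phi_D\leq n$, and \eqref{cycle} shows that $\Phi_D\leq(nNq^2)^{\ell/2}$. If $D$ contains both ends of an edge, then $\Phi_D\leq n^2q$. Otherwise $H$ is bipartite and $D$ is one of its sides. The other side then contains the center of a star with $d(H)$ leaves in $D$, so $\Phi_D\leq N(nq)^{d(H)}$. In both cases $\Phi_D\leq\Lambda$. Hence $\Phi\to\infty$ implies $\min\{n,nNq^2,\Lambda\}\to\infty$. Substituting $q=\Delta/N$ gives \eqref{size}.
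\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sbm}]
(a) Let $\widehat\theta_q$ be the estimator of Section \ref{sec-est} run with the value $q$. Define
\[
\widehat\rho=\frac1{nN}\sum_{i\in\Sc}\sum_{j\in[N]}Y_{ij},\qquad
\widehat q=\min\big\{1,\ 2^{\lceil\log_2(\widehat\rho\log N)\rceil}\big\},\qquad
\widehat S_N(H)=N^R\,\widehat q^{\,T}\,\widehat\theta_{\widehat q},
\]
with $\widehat S_N(H)=0$ if $\widehat\rho=0$.

At $q=N^{-\beta}$, both $\Psi$ and $\Phi_\emptyset$ are at least $cN^{b'}$ for some $b'>0$. This is because $(\alpha,\beta)\in\Ec(H)$ and $\beta<1/m(H)$. Since $\Psi\leq\min\{n,nNq\}$, this minimum tends to infinity. Apply Lemma \ref{lem-count} to a single edge, with $D$ one of its ends and with a bound of order $N^{-\beta}$ on the edge probabilities. It gives $N^\beta\widehat\rho\to\rho=t(\kl_2)>0$ in probability. So, with probability tending to one, $\widehat q$ is one of the at most four non-random numbers $\min\{1,2^j\}$ for which
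\[
\tfrac12\rho N^{-\beta}\log N\leq2^j\leq4\rho N^{-\beta}\log N .
\]
For large $N$, each such number $q$ bounds all the edge probabilities, so (A.1) holds with this $q$. It also satisfies $N^{-\beta}\leq q\leq CN^{-\beta}\log N$. Both $\Psi$ and $\Phi_\emptyset$ are non-decreasing in $q$. Theorem \ref{thm-main} and Lemma \ref{lem-count} with $D=\emptyset$ therefore give
\[
\E\big|N^Rq^T\widehat\theta_q-S_N(H)\big|\leq CN^{R-T\beta}(\log N)^TN^{-ab'}.
\]
A union bound over the four values, together with \eqref{lln}, proves (a) for any $b<ab'$.

\smallskip
(b) Fix $\eta\in(0,1)$ with $\eta<1-2\eta_0$. We first find two block models with $t^+(H)>t^-(H)$ such that, with independent random labels, the laws $P^\pm$ of the data satisfy $d_{TV}(P^+,P^-)\leq\eta$ for large $N$. Take $q=N^{-\beta}$.

If $\alpha<1$, then $n\to\infty$ while $\Psi\leq M$ for a constant $M\ge1$. Theorem \ref{thm-lower} with $\eps=\eta/(64M^2)$ provides the pair. If $\alpha=1$, then $n=c_0$. Take two classes with $\lambda_2=\min\{1/2,\eta/c_0\}$, $c^\pm_{11}=c^\pm_{12}=1/2$, $c^+_{22}=1$ and $c^-_{22}=3/4$. The two data sets can be coupled to agree unless a node of class $2$ is sampled, which has probability at most $\eta$.

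In either model, almost every infinite sequence of labels defines an SBM satisfying (A.3). Suppose that the conclusion of (b) fails. Define the disjoint events
\[
\mathcal A^\pm_N=\Big\{\big|\widetilde S_N/N^{R-T\beta}-t^\pm(H)\big|<\tfrac12\big(t^+(H)-t^-(H)\big)\Big\}.
\]
By \eqref{lln}, for almost every label sequence the probability of $\mathcal A^\pm_N$ in the corresponding model has lower limit at least $1-\eta_0$. Fatou's lemma gives $\liminf P^\pm(\mathcal A^\pm_N)\geq1-\eta_0$. Hence $\liminf d_{TV}(P^+,P^-)\geq1-2\eta_0>\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cc}]
The stated region is $\Ec(\kl_3)$. On it $\alpha<1$ and $\beta<1$, so it lies in $\Ec_2(\kl_{1,2})$, with $D$ the center of the wedge. By Theorem \ref{thm-sbm}(a), the predictor $\widehat\Gamma_N=\widehat S_N(\kl_3)/\widehat S_N(\kl_{1,2})$ has the required property.

Outside the region, take $H=\kl_3$ and $q=N^{-\beta}$. If $2\alpha+\beta\geq2$, condition (i) of Theorem \ref{thm-lower}(b) holds with a constant $M$. Otherwise $\alpha<1$ and $\alpha+2\beta\geq2$, and by \eqref{cycle} condition (ii) holds for large $N$. Choose $\eps$ so that $d_{TV}(P^+,P^-)\leq1/2$. By \eqref{lln}, $N^\beta\Gamma_N$ converges in probability to $t^\pm(\kl_3)/t^\pm(\kl_{1,2})$. By Theorem \ref{thm-lower}(a), the numerators differ and the denominators agree. As in the preceding proof, a consistent predictor would force $d_{TV}(P^+,P^-)\to1$, a contradiction.

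Finally, an observed triangle has at least two sampled nodes. The expected number of observed triangles is therefore $O(N^{3-2\alpha-3\beta})$, which proves the last claim.
\end{proof}

\section{Results from other sources}

\begin{theorem}[Grothendieck's inequality; see \citealp{an}]\label{groth}
Let $X$ be a real matrix, and let $u_i,v_j$ be vectors of norm at most $1$ in a real Hilbert space. Then $|\avg_{i,j}X(i,j)\,(u_i\cdot v_j)|\leq2\|X\|_\square$.
\end{theorem}

\begin{theorem}[Symmetrization and the maximal inequality; see \citealp{blm}]\label{symm}
Let $\mathcal A\subset\mathbb R^k$ be finite. Let $X_1,\dots,X_k$ be independent integrable random variables, and let $r_1,\dots,r_k$ be independent uniform signs, independent of the $X_l$. Then
\[
\E\max_{h\in\mathcal A}\Big|\sum_lh_l(X_l-\E X_l)\Big|\leq2\,\E\max_{h\in\mathcal A}\Big|\sum_lr_lh_lX_l\Big|
\]
and
\[
\E\max_{h\in\mathcal A}\Big|\sum_lr_lh_l\Big|\leq\Big(2\log(2|\mathcal A|)\,\max_{h\in\mathcal A}\sum_lh_l^2\Big)^{1/2}.
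\]
\end{theorem}

\section{Supplementary lemmas}

The first lemma is the usual second moment bound for subgraph counts \citep[Chapter 3]{jlr}.

\begin{lemma}\label{lem-count}
Let $D\subseteq V(H)$ be any set with $\Phi_D\geq1$, and define $X_D$ by \eqref{XD}. Then $\E|X_D-\theta_H(w)|\leq C\Phi_D^{-1/2}$.
\end{lemma}

\begin{proof}
We have $|\E X_D-\theta_H(w)|\leq R^2/N$ and $\Phi_D\leq N$. The terms of \eqref{XD} indexed by $s$ and $s'$ are independent unless $J=\{v:s_v\text{ is a coordinate of }s'\}$ is non-empty. For a given $J$ there are at most $R^RN^{2R-|J|}$ such pairs. The two terms share at most $|J\cap D|$ sampling indicators and at most $|E(H[J])|$ edges, where $H[J]$ is the induced subgraph. Hence the variance of $X_D$ is at most $R^R\sum_{J\neq\emptyset}\mu(H[J],D)^{-1}$. Since $\mu$ is multiplicative over components and $\Phi_D\geq1$, we have $\mu(H[J],D)\geq\Phi_D$.
\end{proof}

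\begin{lemma}\label{lem-samp}
Condition on typical sizes. For $V_1,\dots,V_R,V,V'\in\{\Sc,U_1,U_2\}$ and any fixed $h:[N]^R\to[0,1]$,
\[
\E\Big(\avg_{V_1\times\dots\times V_R}h-\avg_{[N]^R}h\Big)^2\leq\frac Cn,\qquad\E\|Q^V-Q^{V'}\|_2^2\leq\frac Cn .
\]
\end{lemma}

\begin{proof}
Given the partition, draw $k\leq2R$ nodes independently, each uniformly from a prescribed part. The unconditional law of this tuple is invariant under permutations of $[N]$, and its coordinates are distinct with probability at least $1-C/n$. So the law is within $C/n$, in total variation, of the uniform law on $[N]^k$.

The first expression equals $\E[(h(x)-\bar h)(h(x')-\bar h)]$, where $\bar h=\avg_{[N]^R}h$ and $(x,x')$ is such a tuple. This expectation vanishes under the uniform law, so it is at most $C/n$. In the same way,
\[
\E\|Q^V-Q^{[N]}\|_2^2=\E\Big[\big(w_{iy}w_{jy}-\avg_{z\in[N]}w_{iz}w_{jz}\big)\big(w_{iy'}w_{jy'}-\avg_{z\in[N]}w_{iz}w_{jz}\big)\Big]\leq\frac Cn,
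\]
where $i,j$ are drawn from $\Sc$ and $y,y'$ from $V$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem-codeg}
Given any partition with typical sizes,
\[
\E\|\widetilde Q-Q^{U_1}\|_2^2\leq C\big\{(nNq^2)^{-1/2}+(Nq)^{-1/2}+n^{-1}\big\}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q^{U_1}$. Since $\widetilde Q$ is the projection of $\widehat Q$ onto a convex set containing $Q$, we have $\langle\widehat Q-\widetilde Q,Q-\widetilde Q\rangle\leq0$. Both $Q$ and $\widetilde Q$ are Gram matrices of vectors of norm at most $1$. Theorem \ref{groth} therefore gives
\[
\|\widetilde Q-Q\|_2^2\leq\langle\widehat Q-Q,\widetilde Q-Q\rangle\leq4\|\widehat Q-Q\|_\square .
\]
The diagonal contributes at most $1/m$ to the last norm. If $\Sc$ is split into sets $I$ and $J$ by fair coins, each ordered pair of distinct nodes lies in $I\times J$ with probability $1/4$. With $P_{iy}=qw_{iy}$, it follows that
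\begin{equation}\label{split}
\E\|\widehat Q-Q\|_\square\leq\frac1m+\frac4{m^2|U_1|q^2}\max_{I,J}\ \E\max_{f,g}\Big|\sum_{i\in I}\sum_{j\in J}\sum_{y\in U_1}f_ig_j(Y_{iy}Y_{jy}-P_{iy}P_{jy})\Big| .
\end{equation}
For a fixed split there are $2^m$ choices of signs. The triple sum equals
\begin{equation}\label{two}
\sum_{i\in I,\,y\in U_1}(Y_{iy}-P_{iy})\,f_i\sum_{j\in J}g_jY_{jy}\ +\sum_{j\in J,\,y\in U_1}(Y_{jy}-P_{jy})\,g_j\sum_{i\in I}f_iP_{iy}.
\end{equation}
Theorem \ref{symm} and Jensen's inequality have the following consequence. If the $X_l$ are independent Bernoulli variables with means at most $q$, if $|\mathcal A|\leq2^m$, and if $|h_l|\leq b_l$ for all $h\in\mathcal A$, then
\[
\E\max_{h\in\mathcal A}\Big|\sum_lh_l(X_l-\E X_l)\Big|\leq C\,\E\Big(m\sum_lb_l^2X_l\Big)^{1/2}\leq C\Big(mq\sum_lb_l^2\Big)^{1/2}.
\]
Apply this to the first sum in \eqref{two}, conditionally on $Y_{JU_1}$, with $b_{iy}=\sum_{j\in J}Y_{jy}$. Here $\E b_{iy}^2\leq mq+(mq)^2$. Apply it to the second sum with $b_{jy}=mq$. The expected maximum in \eqref{split} is then at most
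\[
C\big(m^2q\,|U_1|\,(mq+m^2q^2)\big)^{1/2}.
\]
Dividing by $m^2|U_1|q^2$ gives $C\{(m|U_1|q^2)^{-1}+(|U_1|q)^{-1}\}^{1/2}$. The sizes are typical, so the lemma follows.
\end{proof}

The next lemma is a form of the counting lemma for graph limits \citep[Chapter 10]{lov}.

\begin{lemma}\label{lem-replace}
Let $x_v$, $v\in V(H)$, be independent and uniform on finite sets. For each edge $e=\{u,v\}$, numbered from $1$ to $T$, let $X_e$ and $X'_e$ be functions of $(x_u,x_v)$ with $|X_e|\leq1$ and $|X'_e|\leq b_e$. Then
\[
\Big|\E\prod_eX_e-\E\prod_eX'_e\Big|\leq\sum_{e=1}^T\|X_e-X'_e\|_\op\prod_{f<e}b_f .
\]
\end{lemma}

\begin{proof}
The difference equals $\sum_e\E[(X_e-X'_e)\prod_{f<e}X'_f\prod_{f>e}X_f]$. In the term for $e=\{u,v\}$, fix all variables other than $x_u$ and $x_v$. No other edge contains both $u$ and $v$. So the remaining factors can be written as $g(x_u)h(x_v)$ with $\max|g|\cdot\max|h|\leq\prod_{f<e}b_f$. The definition of the operator norm gives the bound.
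\end{proof}

The next lemma restates the parity criterion of \citet{rob} in probabilistic form.

\begin{lemma}\label{lem-sign}
Let $\varphi:F\to H$ be a homomorphism. Let the vectors $\sigma_x$, $x\in V(F)$, be independent and uniform on $\Sigma_{\varphi(x)}$, and define $z^\pm$ by \eqref{z}. If $\varphi$ is an oddomorphism, then $\E\prod_{\{x,y\}\in E(F)}z^\pm_{xy}=\pm1$. Otherwise the two expectations are equal.
\end{lemma}

\begin{proof}
For $\sigma$ uniform on $\Sigma_v$, the product of a set of its coordinates equals $1$ if the set is empty or contains all coordinates. Otherwise it has mean zero. So both expectations vanish unless every vertex is odd or even. In that case they equal $\prod_{e\in E(H)}(s^\pm_e)^{k_e}$, where $k_e$ is the number of edges mapped to $e$. By \eqref{parity} and the connectedness of $H$, all the $k_e$ have the same parity. They are odd exactly when $\varphi$ is an oddomorphism.
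\end{proof}

\citet{rob} observed that a graph with an oddomorphism to $H$ has maximum degree at least that of $H$. \citet{ns} proved that a tree with an oddomorphism to $H$ contains $H$ as a topological minor. The last two lemmas are counterparts of these facts that keep track of the sampled vertices.

\begin{lemma}\label{lem-bip}
Let $\varphi:F\to H$ be an oddomorphism, and suppose that every edge of $F$ has exactly one end in $D$. Then $H$ is bipartite, and $F$ has a vertex outside $D$ of degree at least $d(H)$.
\end{lemma}

\begin{proof}
For $u\in V(H)$, let $\chi(u)\in\{0,1\}$ be the parity of the number of odd vertices in $\varphi^{-1}(u)\setminus D$. Let $\{u,v\}\in E(H)$. By \eqref{parity}, an odd number of edges are mapped to $\{u,v\}$. Counting each of them at its end outside $D$ gives $\chi(u)+\chi(v)\equiv1\pmod2$. So $\chi$ is a proper two-coloring of $H$. The side on which $\chi=1$ contains a vertex $u$ with $\deg u\geq d(H)$. The fiber of $u$ contains an odd vertex outside $D$, and that vertex has a neighbor in each of $\deg u$ different fibers.
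\end{proof}

\begin{lemma}\label{lem-forest}
Let $M\geq\max\{1,nNq^2\}$. Let $F$ be a forest with vertex cover $D$, and let $\varphi:F\to H$ be an oddomorphism. Then $F$ contains a tree $F'$ with $\mu(F',D)\leq M^{|E(F')|}\,\Phi$.
\end{lemma}

\begin{proof}
We use induction on $|V(F)|$. Put $\omega(x)=nq$ for $x\in D$ and $\omega(x)=Nq$ otherwise. For any tree $F'\subseteq F$ we have $\mu(F',D)=q^{-1}\prod_{x\in V(F')}\omega(x)$. Since $D$ is a vertex cover, adjacent vertices satisfy $\omega(x)\omega(y)\leq nNq^2\leq M$.

First suppose that no vertex has two neighbors in one fiber. Then every non-isolated vertex is odd and has exactly one neighbor in each adjacent fiber. Let $F_1$ be the component of an odd vertex. Within $F_1$, the edges between adjacent fibers form perfect matchings. As $H$ is connected, all fibers of $F_1$ have the same size $k$. The tree $F_1$ has $kR$ vertices and $kT$ edges, so $k(R-T)=1$. Thus $k=1$, and $\varphi$ is an isomorphism from $F_1$ to $H$. It carries $D\cap V(F_1)$ to a vertex cover of $H$. By \eqref{mu}, $F_1$ contains a tree $F'$ with $\mu(F',D)\leq\Phi$.

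Now suppose that a vertex $y$ has two neighbors $x,x'$ in one fiber. Delete the edges $\{x,y\}$ and $\{x',y\}$. This puts $x$, $x'$ and $y$ in three different components. Merge $x$ and $x'$ into a single vertex $z$. The result is a forest $F_0$ with one vertex fewer, in which $y$ and $z$ lie in different components.

The induced map from $F_0$ to $H$ is again an oddomorphism. Indeed, the neighbor counts of $z$ are congruent modulo $2$ to the sums of those of $x$ and $x'$. So $z$ is odd if exactly one of $x,x'$ was odd, and even otherwise. The neighbor counts of every other vertex keep their parities.

Put $z$ in the cover if $x$ or $x'$ was in $D$, and leave the other vertices as they were. This gives a vertex cover $D_0$ of $F_0$, with $\omega(z)=\min\{\omega(x),\omega(x')\}$. By induction, $F_0$ contains a tree $F'_0$ with $\mu(F'_0,D_0)\leq M^{|E(F'_0)|}\Phi$. If $z\notin V(F'_0)$, take $F'=F'_0$. If $z\in V(F'_0)$, then $y\notin V(F'_0)$. Replace $z$ by the path $x,y,x'$ and return each edge at $z$ to its original end. This gives a tree $F'\subseteq F$ with two more edges, and
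\[
\frac{\mu(F',D)}{\mu(F'_0,D_0)}=\frac{\omega(x)\,\omega(y)\,\omega(x')}{\omega(z)}=\omega(y)\max\{\omega(x),\omega(x')\}\leq M .
\]
This completes the induction.
\end{proof}

\end{document}
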